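# Sharper Sub-Optimality Approximations for Metric k-Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sub-optimality approximation problem for metric $k$-medians, one is given an optimal solution and must approximate the best solution in which a facility is forced to be open or closed. Bent, Katriel, and Van Hentenryck proved that one swap gives ratio 3 for opening and 5 for closing. This paper shows that the exact worst-case ratios of their algorithm are 2 and 3. It then gives an algorithm that runs in time $n^{O(1/\varepsilon^2)}$ and reaches ratio $1+\varepsilon$ for every opening and for all but $O(1/\varepsilon)$ closings. Without the optimal solution, ratios below $1+2/e$ are NP-hard. The order of the exponent is optimal under randomized Gap-ETH, and the order of the number of exceptions is optimal unless P = NP.

## 1 Introduction

A good placement of facilities is expensive to compute, and events may overrule one of its decisions: a site fails, or a new site becomes mandatory. Bent, Katriel, and Van Hentenryck [4] formalized such questions as *sub-optimality approximation problems*, in which the old solution is part of the input. For metric $k$-medians, they showed that the best single swap is a 5-approximation when a facility must be closed and a 3-approximation when one must be opened [4, Propositions 1–2 and Theorem 3].

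Solving the problem again from scratch now gives better ratios. Polynomial-time algorithms achieve $2+\varepsilon$ [8], and recent preprints achieve $1.95$ [6] and $1+2/e+\varepsilon$ [17]. This approach cannot go further unless P = NP: both subproblems contain the general problem, which is hard to approximate below $1+2/e\approx1.736$ [11, 14]. An old optimum is known to yield approximation schemes for Steiner trees [5]. For the two $k$-median subproblems, we know of no earlier polynomial-time ratio below $1+2/e$.

We prove three results, stated here for an optimal input solution and $n$ clients and facilities. The algorithmic results also have versions for approximate input solutions.

First, the single-swap algorithm has worst-case ratio exactly 3 for closing and exactly 2 for opening. Both constants of [4] thus improve with no change in running time.

Second, a scan of a larger neighborhood, in time $n^{O(1/\varepsilon^2)}$, gives ratio $1+\varepsilon$ for every opening. For a closing, it gives the same bound plus twice the old connection cost of the displaced clients. As a result, ratio $1+\varepsilon$ is attainable for all but $O(1/\varepsilon)$ closings.

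Third, the limitations of this algorithm are inherent. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent cannot be $o(1/\varepsilon^2)$. Unless P = NP, the factor two in the additive term cannot be lowered, and $\Omega(1/\varepsilon)$ exceptions are needed.

Section 2 fixes the notation and Section 3 describes applications. Sections 4 and 5 analyze the two algorithms, and Section 6 proves the lower bounds.

## 2 The k-Median Problem

**The Optimization Problem.** An instance has facilities $F$, clients $S$, a metric $c$ on their locations, and an integer $1\le k<|F|$. Locations may coincide, and $n=|F|+|S|$. For a nonempty $X\subseteq F$ and $C\subseteq S$, write
$$c(s,X)=\min_{f\in X}c(s,f),\qquad W_X(C)=\sum_{s\in C}c(s,X),\qquad W(X)=W_X(S).$$
A *solution* is a set of $k$ facilities, and $W^*$ is the least cost of a solution. Smaller nonempty sets also cost at least $W^*$. A solution $A$ is *$\alpha$-approximate*, for $\alpha\ge1$, if $W(A)\le\alpha W^*$.

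**The Sub-Optimality Approximation Problem.** Each facility is a variable with values *open* and *closed*. The input solution already answers every assignment that it satisfies, so only the opposite values matter.

**Definition 1.** *Given a solution $A$, the* opening *of $x\notin A$ asks for a cheapest solution containing $x$. The* closing *of $x\in A$ asks for a cheapest solution avoiding $x$. In both cases, $W_x^*$ denotes the optimal cost.*

**Definition 2.** *The $t$-swap neighborhood $N_t(A)$ is the set of solutions $H$ with $|H\setminus A|\le t$.*

Following [4], an algorithm is *strongly amortized* with respect to a solver if it answers all these subproblems within the asymptotic running time of one call to the solver.

When two solutions $A$ and $B$ are compared, we fix for each client $s$ nearest facilities $a(s)\in A$ and $b(s)\in B$, at distances $a_s$ and $b_s$. Then
$$c(a(s),b(s))\le a_s+b_s. \tag{1}$$
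We write $S_x=\{s:a(s)=x\}$ and $S_Q=\{s:a(s)\in Q\}$. The expressions $X+f$ and $X-f$ denote insertion and deletion of a facility.

## 3 Applications

We illustrate Theorem 2 below on two applications proposed in [4], assuming that $A$ is optimal.

**Solution Repair.** The costs $W_A(S_x)$ sum to $W^*$. If a uniformly random open facility fails, the repair therefore has expected ratio at most $1+\varepsilon+2/k$. All repairs can be computed in advance, and each moves $O(1/\varepsilon^2)$ facilities.

**Approximate Filtering.** Consider a constraint $W\le U$, and let $H$ be the answer for opening $x$. The value *open* is supported if $W(H)\le U$, and it can be removed if $W(H)>(1+\varepsilon)U$. For a closing, the removal threshold is $(1+\varepsilon)U+2W_A(S_x)$.

## 4 Single Swaps

**The Sub-Optimality Approximation Algorithm.** The algorithm of [4] returns the cheapest solution in $N_1(A)$ that changes the status of $x$. The time reported there is $O(|S|\log|F|)$. We keep the algorithm and change its analysis. Mapping the facilities of one solution to their nearest neighbors in another is a standard device [4, 7, 13]. Throughout this section, $A$ is any solution and $g=W(A)-W^*$.

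**Proposition 1.** [Closing] *Let $x\in A$ and let $B$ be a solution avoiding $x$. Some $H\in N_1(A)$ avoiding $x$ satisfies $W(H)\le 3W(B)+2g$.*

*Proof.* Let $y$ be a facility of $B$ nearest to $x$. For $s\in S_x$, inequality (1) gives $c(x,y)\le a_s+b_s$. Hence
$$W(A-x+y)\le W(A)+W_A(S_x)+W_B(S_x)\le 2W(A)+W(B)\le 3W(B)+2g.$$
If $y\in A$, add any facility of $B\setminus A$ to restore the cardinality. □

For opening, we average over two candidate deletions. We also compare $A$ with a modification of $B$, and not only with $B$ itself.

**Proposition 2.** [Opening] *Let $x\notin A$ and let $B$ be a solution containing $x$. Some $H\in N_1(A)$ containing $x$ satisfies $W(H)\le 2W(B)+\frac32g$.*

*Proof.* Let $A^+=A+x$. For $u\in A$, let $H_u=A^+-u$, and put $\Lambda=\min_{u\in A}W(H_u)$. Map each $f\in B$ to a nearest facility $\eta(f)\in A^+$, with $\eta(x)=x$, and define
$$d(f)=c(f,\eta(f)),\qquad d'(f)=c(f,A^+-\eta(f)).$$
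Some $u\in A$ lies outside $\eta(B)$. If $d$ vanishes on $B$, then $W(H_u)\le W(B)$ and we are done. Otherwise let
$$\tau=\max_{f:\,d(f)>0}\frac{d(f)}{d'(f)}\in(0,1],\qquad \rho=\min_{f:\,d(f)>0}\frac{c(\eta(f),x)}{d(f)}.$$
If $a(s)\ne\eta(b(s))$, then $d'(b(s))\le a_s+b_s$ by (1), and so
$$c(s,\eta(b(s)))\le b_s+\tau(a_s+b_s). \tag{2}$$

Suppose that $\eta$ is not injective. Then two facilities of $A$ lie outside $\eta(B)$, and one of them, $u$, has $W_B(S_u)\le W(B)/2$. By (2),
$$W(H_u)\le W(A)+2W_B(S_u)\le 2W(B)+g.$$

We may therefore assume that $\eta$ is a bijection from $B-x$ to $A-u$ for some $u\in A$. Partition the clients into
$$C_1=S_u,\qquad C_2=\{s\notin S_u:b(s)=x\},\qquad C_3=S\setminus(C_1\cup C_2),$$
and write $A_i=W_A(C_i)$ and $B_i=W_B(C_i)$. By (2),
$$W(H_u)\le\tau A_1+(1+\tau)B_1+\min(A_2,B_2)+A_3. \tag{3}$$

Next consider the set $B-x+u$. Send the clients of $C_1$ to $u$, each $s\in C_2$ to $f_s=\eta^{-1}(a(s))$, and each $s\in C_3$ to $b(s)$. The cost is at least $W^*=W(A)-g$, so
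$$A_3-B_3-g\le\sum_{s\in C_2}d(f_s).$$
For $s\in C_2$ we have $\rho\,d(f_s)\le c(a(s),x)\le a_s+b_s$. Consequently,
$$0\le A_2+B_2+\rho'(B_3-A_3+g)\qquad\text{for }0\le\rho'\le\rho. \tag{4}$$
Since $W(B)\ge W^*$, we also have
$$0\le W(B)-W(A)+g. \tag{5}$$

*Case 1: $\rho\ge1-\tau^2$.* Let $f$ attain $\tau$ and let $v=\eta(f)\in A-u$. In $H_v$, every $s\in C_3$ pays at most $b_s+(a_s+b_s)/\tau$. This is clear if $a(s)\ne v$, and it follows from (2) if $a(s)=v$ and $b(s)\ne f$. In the remaining case, $s$ pays at most $b_s+d'(f)=b_s+d(f)/\tau$, and (1) applies. Thus
$$W(H_v)\le A_1+B_2+A_3/\tau+(1+1/\tau)B_3. \tag{6}$$
Take $\rho'=1-\tau^2$, and add (3), (6), (4), and (5) with respective weights
$$1-\frac\tau2,\qquad\frac\tau2,\qquad\frac12,\qquad1-\frac\tau2+\frac{\tau^2}2.$$
Bound the minimum in (3) by
$$\Bigl(1-\frac\tau2\Bigr)\min(A_2,B_2)\le\frac{1-\tau+\tau^2}{2}A_2+\frac{1-\tau^2}{2}B_2.$$
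The terms in $A_2$ and $A_3$ cancel, and each $B_i$ has coefficient 2. We obtain
$$\Lambda\le2W(B)-(1-\tau)^2A_1+\frac{3-\tau}{2}\,g.$$

*Case 2: $\rho<1-\tau^2$.* Let $f$ attain $\rho$ and let $v=\eta(f)\in A-u$. Split $C_3$ into $C_4=\{s\in C_3:a(s)=v,\ b(s)\ne f\}$ and $C_5=C_3\setminus C_4$. Inequality (2) applies to $C_4$. A client of $C_5$ with $a(s)=v$ has $b(s)=f$, so it reaches $x$ at cost at most $a_s+\rho\,d(f)\le a_s+\rho(a_s+b_s)$. Thus
$$W(H_v)\le A_1+B_2+\tau A_4+(1+\tau)B_4+(1+\rho)A_5+\rho B_5. \tag{7}$$
Let $\lambda=\tau/(1+\tau)\le1/2$. Take $\rho'=\rho$ and bound the minimum in (3) by $A_2$. Adding (3), (7), (4), and (5) with weights $1-\lambda$, $\lambda$, $\lambda$, and $1$ bounds $\Lambda$ by a sum with the following coefficients.

| $i$ | coefficient of $A_i$ | coefficient of $B_i$ |
|---|---|---|
| 1 | $2\lambda-1$ | $2$ |
| 2 | $0$ | $1+2\lambda$ |
| 4 | $-\lambda(1-\tau+\rho)$ | $1+\tau+\lambda\rho$ |
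| 5 | $0$ | $1+2\lambda\rho$ |

No $A_i$ has a positive coefficient. Since $\lambda\rho\le\tau(1-\tau)$, each $B_i$ has coefficient at most 2. The coefficient of $g$ is $1+\lambda\rho\le3/2$. □

**Theorem 1.** [Single Swaps for Metric $k$-Medians] *From an $\alpha$-approximate solution, the best single swap has ratio at most $2\alpha+1$ for closing and $(3\alpha+1)/2$ for opening. From an optimal solution, its worst-case ratios are exactly 3 and 2. No fixed number of swaps guarantees a ratio below 3 for closing.*

*Proof.* The upper bounds follow from Propositions 1 and 2, since $g\le(\alpha-1)W(B)$.

For opening, take $k=2$ on the real line, with clients at $\pm1/2$ and facilities at $-1$, $0$, $1$, and $x=10$. Both $A=\{-1,1\}$ and $\{0,x\}$ have the optimal cost 1. Every single swap that opens $x$ costs 2.

For closing, take $k$ clients. Facility $x$ is at distance 1 from all of them, and each client has a private facility at distance 1. There are $k-1$ further facilities, and all other client–facility distances are 3. The solution $A$ formed by $x$ and the further facilities is optimal, and $W_x^*=k$. Every $H\in N_t(A)$ avoiding $x$ costs at least $3k-2t$. Now let $k$ grow. □

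## 5 Multiple Swaps

**The Sub-Optimality Approximation Algorithm.** One scan of $N_t(A)$ serves all the subproblems. An empty entry $\bot$ has infinite cost, and solutions are stored by their difference from $A$.

```
scan(A, t)
1  for x ∈ F do best[x] ← ⊥
2  for H ∈ N_t(A) do
3      compute W(H)
4      for x ∈ (A \ H) ∪ (H \ A) do
5          if W(H) < W(best[x]) then best[x] ← H
6  return best
```

The analysis starts from a known dichotomy: either some facilities are cheap to delete, or most facilities of the two solutions can be paired. It underlies work on stable instances [3, 9] and the reduction of Li and Svensson [15], which is the closest earlier argument. That reduction reruns a solver on modified instances, whereas we have only one supplied solution. Isolated pairs are used in [12] to obtain constant ratios with few swaps. A similar count of crowded balls appears in [18], which recovers a $(1+2/e+\varepsilon)$-approximation from a suitable supplied solution.

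Here we build two complementary solutions and bound the *sum* of their costs, in the spirit of proximity proofs for integer programs [10]. The first is the repair. The second is never computed, and matters only because it costs at least $W^*$.

**Proposition 3.** [Exchange] *Let $A$ and $B$ be solutions, $P\subseteq B\setminus A$, $Q\subseteq A\setminus B$, $r=|P|+|Q|\ge1$, and $0<\delta\le1/2$. There are solutions $H$ and $H'$ such that*
$$(A\cap B)\cup P\subseteq H\subseteq(A\cup B)\setminus Q,\qquad|H\setminus A|\le8r/\delta^2,$$
$$W(H)+W(H')\le(1+\delta)\bigl(W(A)+W(B)\bigr)+2W_A(S_Q).$$

*Proof.* Put $m=|A\setminus B|=|B\setminus A|$, $M=W(A)+W(B)$, and $Z=P\cup Q$. If $m\le8r/\delta^2$, take $H=B$ and $H'=A$. Assume that $m$ is larger.

For $X\in\{A,B\}$, call $u\in X$ *free* if $u\notin(A\cap B)\cup Z$. Each solution has at least two free facilities. For a free $u\in X$, let $\nu(u)$ be a nearest facility in $X\setminus(Z+u)$, let $L_u=c(u,\nu(u))$, and let $n_u$ be the number of clients assigned to $u$ in $X$. A free facility is *light* if $n_uL_u\le\delta M/r$, and *heavy* otherwise.

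*Case 1: $A$ has at least $3|P|$ light facilities and $B$ has at least $3|Q|$.*

In either solution, join $u$ to $\nu(u)$ whenever both are light. Every subgraph has at most as many edges as vertices, and hence a vertex of degree at most two. The graph is therefore 3-colorable. From the largest color classes, choose sets of light facilities $R_A\subseteq A$ and $R_B\subseteq B$ with $|R_A|=|P|$ and $|R_B|=|Q|$. Neither set contains both $u$ and $\nu(u)$ for any $u$.

Let $Q'$ consist of one nearest facility of $B$ for each member of $Q$, and define
$$H=\bigl(A\setminus(Q\cup R_A)\bigr)\cup P\cup Q',\qquad H'=(B\setminus R_B)\cup Q.$$
Then $|H'|=k$ and $|H|\le k$. Pad $H$ to size $k$ with facilities of $B$. The required inclusions hold, and $|H\setminus A|=|A\setminus H|\le r$.

A client of $S_Q$ pays at most $2a_s+b_s$ in $H$, as in Proposition 1, and at most $a_s$ in $H'$. Every other client uses $a(s)$ in $H$ and $b(s)$ in $H'$, except that a deleted $u\in R_A\cup R_B$ is replaced by $\nu(u)$. Each of these $r$ deletions adds at most $n_uL_u\le\delta M/r$. Hence
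$$W(H)+W(H')\le M+2W_A(S_Q)+\delta M.$$

*Case 2: the condition of Case 1 fails.*

We can then name the two solutions $X$ and $Y$ so that all but at most $3r$ facilities of $X\setminus Y$ are heavy. Indeed, the others number at most $3|P|+|Q|$ if the condition fails for $A$, and at most $3|Q|+|P|$ if it fails for $B$.

For a heavy $u\in X$, let $\mu(u)$ be a nearest facility of $Y$ and let $\ell_u=c(u,\mu(u))$. Summing (1) over the clients of these facilities gives $\sum_un_u\ell_u\le M$. Let $T$ be the set of heavy $u\in X$ with $\ell_u\le\delta L_u/3$. Every other heavy $u\in X$ has $n_u\ell_u>\delta^2M/(3r)$, so there are at most $3r/\delta^2$ of them. Therefore
$$m-|T|\le3r+3r/\delta^2. \tag{8}$$

For $u\in T$, consider the ball
$$\Gamma_u=\{f\in A\cup B:c(u,f)<L_u/2\}.$$
It contains $u$ and $\mu(u)$, since $L_u>0$. The balls are disjoint, because $c(u,u')\ge\max(L_u,L_{u'})$ for distinct $u,u'\in T$. The only member of $X\setminus Z$ in $\Gamma_u$ is $u$. In particular, $\Gamma_u$ misses $A\cap B$, and $\mu$ maps $T$ injectively into $Y\setminus X$.

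Discard $u\in T$ if $\Gamma_u$ meets $Z$ or $(Y\setminus X)\setminus\mu(T)$. These two sets have $r$ and $m-|T|$ members, and each member lies in at most one ball. By (8) and $\delta\le1/2$, the remaining set $G\subseteq T$ satisfies
$$m-|G|\le2(m-|T|)+r\le7r+6r/\delta^2\le8r/\delta^2.$$
For $u\in G$, the ball $\Gamma_u$ is exactly the pair $\{u,\mu(u)\}$, and it misses $Z$. Let $\{f,f'\}$ be this pair in either order, and let $y$ be any other facility of $A\cup B$. Then $c(f,y)\ge L_u/2-\ell_u\ge L_u/3$, and so
$$c(f,f')\le\delta\,c(f,y). \tag{9}$$

Each pair has one member in $A\setminus B$ and one in $B\setminus A$. Collect these members in $G_A$ and $G_B$, and define
$$H=(B\setminus G_B)\cup G_A,\qquad H'=(A\setminus G_A)\cup G_B.$$
Both sets are solutions. The required inclusions hold because the pairs miss $Z$, and $|H\setminus A|=m-|G|$.

Consider a client $s$. If both or neither of $a(s)$ and $b(s)$ belong to pairs, then one of them is available in $H$ and the other in $H'$. The client pays at most $a_s+b_s$ in total. Otherwise, let $f$ be the one that belongs to a pair and $y$ the other. One of $H$ and $H'$ contains both $f$ and $y$, and the other contains the partner $f'$ of $f$. By (9) and (1), the client pays at most
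$$c(s,y)+c(s,f)+c(f,f')\le(1+\delta)(a_s+b_s)$$
in total. Summing over the clients gives $W(H)+W(H')\le(1+\delta)M$. □

**Theorem 2.** [Multiple Swaps for Metric $k$-Medians] *Let $A$ be $\alpha$-approximate, let $0<\varepsilon\le1$, and let $t=\lceil8(\alpha+1)^2/\varepsilon^2\rceil$. In time $n^{O(t)}$, the algorithm* scan$(A,t)$ *returns feasible answers to all openings and closings, with*
$$W(\mathrm{best}[x])\le\begin{cases}(\alpha+\varepsilon)\,W_x^*&\text{if }x\notin A,\\[2pt](\alpha+\varepsilon)\,W_x^*+2W_A(S_x)&\text{if }x\in A.\end{cases}$$
*It is strongly amortized with respect to $t$-swap local search [2] implemented by enumerating the neighborhood.*

*Proof.* Let $B$ be optimal for the subproblem of $x$. Apply Proposition 3 with $\delta=\varepsilon/(\alpha+1)$, taking $(P,Q)=(\{x\},\emptyset)$ for an opening and $(\emptyset,\{x\})$ for a closing. The solution $H$ is feasible for the subproblem and lies in $N_t(A)$. Since $W(H')\ge W^*$, $W(A)\le\alpha W^*$, and $W^*\le W(B)$,
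$$\begin{aligned}W(H)&\le W(B)+\bigl(W(A)-W^*\bigr)+\delta\bigl(W(A)+W(B)\bigr)+2W_A(S_Q)\\&\le(\alpha+\varepsilon)W(B)+2W_A(S_Q).\end{aligned}$$
The algorithm returns a solution at least as cheap as $H$.

The neighborhood has $n^{O(t)}$ members. Lines 4–5 add work proportional to the size of the move. The last iteration of the local search also evaluates a full neighborhood, which proves the amortization claim. □

**Corollary 1.** *Given an $\alpha$-approximate solution and $0<\varepsilon\le1$, one can compute in time $n^{O(\alpha^2/\varepsilon^2)}$ an $(\alpha+\varepsilon)$-approximation for every opening, and for every closing outside an explicit set of fewer than $4\alpha/\varepsilon$ facilities.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$. Fewer than $4\alpha/\varepsilon$ facilities have $W_A(S_x)>\varepsilon W(A)/(4\alpha)$. For the others, $2W_A(S_x)\le\varepsilon W_x^*/2$. □

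The same argument handles any feasible partial assignment that $A$ violates on $r\ge1$ variables. Let $P$ and $Q$ be the violated openings and closings. The inclusions in Proposition 3 preserve all the other assigned values. With $t=\lceil8r(\alpha+1)^2/\varepsilon^2\rceil$, the best feasible member of $N_t(A)$ thus costs at most $\alpha+\varepsilon$ times the constrained optimum, plus $2W_A(S_Q)$.

## 6 Hardness of Sub-Optimality Approximations

Our reductions follow the pattern of [4, Section 7]: they plant an obvious optimum, which the forced value then invalidates. They rely on three known results. In the *coverage task* with fixed parameter $\xi>0$, one is given a family $\mathcal T$ of subsets of a set $U$ and an integer $q\le|\mathcal T|$, with the promise that $q$ members cover $U$. One must find at most $q$ members covering at least a $1-1/e+\xi$ fraction of $U$.

- Unless P = NP, the coverage task has no polynomial-time algorithm [11].
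- Under randomized Gap-ETH, it has no algorithm running in time $f(q)N^{o(q)}$ for any function $f$, where $N$ is the input size [16, Corollary 2].
- For each $\xi>0$ there is a $\Delta$ such that, unless P = NP, no polynomial-time algorithm finds an independent set of at least $\xi$ times the maximum size in every graph of maximum degree at most $\Delta$ [1].

We specify only client–facility distances and complete them by shortest paths. This preserves the specified distances provided that no path of three edges is shorter than the direct edge. The condition always holds when all distances are 1 or 3, as in the classical reduction [14].

**Opening.** Fix a set $U$ and integers $q,h\ge1$. The facilities are $x$, a *hub*, and $q$ nonempty disjoint *groups*. Each facility covers a subset of $U$: the hub covers all of $U$, and $x$ covers nothing. There are two kinds of clients.

- Each element of $U$ has $h$ clients. They are at distance $1$ from the facilities covering it and $1+2/h$ from the others.
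- Each group has $|U|$ *anchor* clients. They are at distance $1/h$ from its facilities and $2+1/h$ from the others.

A three-edge path from an element client has length at least $1+2/h$. A three-edge path from an anchor to a facility outside its group either visits an element client or uses an edge of length $2+1/h$, so its length is at least $2+1/h$. The distances are therefore preserved.

Let $k=q+1$ and divide all costs by $h|U|$. A solution $H$ that leaves a fraction $\varphi$ of $U$ uncovered and misses $m$ groups has cost
$$W(H)=1+\frac q{h^2}+\frac2h(\varphi+m). \tag{10}$$
The hub together with one facility from each group is thus an optimal solution.

**Lemma 1.** *Under randomized Gap-ETH, no algorithm that is given an optimal solution and $\varepsilon$ computes a $(1+\varepsilon)$-approximate opening in time $f(\varepsilon)\,n^{o(1/\varepsilon^2)}$, for any function $f$.*

*Proof.* Given a coverage task, let each of the $q$ groups be a copy of $\mathcal T$. Take $h=\lceil\sqrt q\rceil$ and $\varepsilon=1/(4h)$. By the promise, $W_x^*=1+q/h^2\le2$. By (10), a $(1+\varepsilon)$-approximate opening of $x$ has $\varphi+m\le1/4$. It therefore consists of $x$ and one facility per group, and these cover at least $3/4>1-1/e$ of $U$. The instance has polynomial size and $1/\varepsilon^2\le64q$, which contradicts [16]. □

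**Lemma 2.** *For every $t\ge1$, there are an instance, an optimal solution $A$, and $x\notin A$ such that every $H\in N_t(A)$ containing $x$ costs at least $\bigl(1+\frac1{5\sqrt t}\bigr)W_x^*$.*

*Proof.* Take $h=\lceil\sqrt{2t}\,\rceil\le\frac52\sqrt t$, $q=h^2$, and $U=\{1,\dots,q\}$. Group $i$ has two facilities, covering $\emptyset$ and $\{i\}$. Let $A$ consist of the hub and the group facilities that cover $\emptyset$. By (10), $W_x^*=2$. If $H$ contains both $x$ and the hub, then $m\ge1$. If it avoids the hub, then $\varphi\ge1-t/q\ge1/2$. In both cases $W(H)/W_x^*\ge1+1/(2h)$. □

**Closing.** In the next two constructions, a facility is at distance 1 from the clients it covers and at distance 3 from the others.

**Lemma 3.** *Fix an integer $j\ge1$ and $0<\varepsilon<2/(ej)$. Unless P = NP, no polynomial-time algorithm that is given an optimal solution achieves ratio $1+\varepsilon$ on all but at most $j-1$ closings.*

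*Proof.* Take a coverage task. We may assume $q\ge j$, since otherwise enumeration solves it. The clients are $U\times\{1,\dots,j\}$. Each $T\in\mathcal T$ gives a facility covering $T\times\{1,\dots,j\}$, and each $i\le j$ gives a facility $x_i$ covering $U\times\{i\}$. Let $k=q$. Any solution containing $x_1,\dots,x_j$ is optimal, and the promise gives $W_{x_i}^*=j|U|$.

The algorithm achieves ratio $1+\varepsilon$ for some $x_i$. Its answer leaves at most $\varepsilon j|U|/2$ clients uncovered. Since this answer avoids $x_i$, its members from $\mathcal T$ cover at least a fraction $1-\varepsilon j/2>1-1/e$ of $U$. Inspecting the $j$ answers solves the coverage task, which contradicts [11]. □

For $j=1$, the lemma excludes every ratio below $1+2/e$ for unrestricted closings. Running the algorithm of [17] without $x$ matches this bound up to $\varepsilon$.

**Lemma 4.** *For every $0\le\gamma<2$ there is an $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm that is given an optimal $A$ and $x\in A$ always closes $x$ at cost at most $(1+\varepsilon)W_x^*+\gamma W_A(S_x)$.*

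*Proof.* Let $\xi=(2-\gamma)/8$, take the corresponding $\Delta$ from [1], and put $\varepsilon=(2-\gamma)/(2(\Delta+1)^2)$. Let $(V,E)$ be a graph of maximum degree at most $\Delta$. By trying all values, we may assume that its independence number $q\ge|V|/(\Delta+1)$ is known.

The clients are the edges and $q$ extra clients. Each vertex is a facility covering its incident edges. Each extra client is covered by a private facility, and a facility $x$ covers all the extra clients. Let $k=|V|+1$. The solution $A=V+x$ is optimal, and $W_A(S_x)=q$. The private facilities together with the complement of a maximum independent set also cover all clients, so
$$W_x^*=|E|+q\le(\Delta+1)^2q.$$

Suppose that the answer $H$ contains $i$ private facilities. Then $J=V\setminus H$ has $i-1$ vertices. If $J$ spans $p$ edges, then
$$W(H)=W_x^*+2(q-i)+2p.$$
The assumed guarantee gives $i-p\ge(2-\gamma)q/4$. Delete from $J$ one endpoint of each edge that it spans, and take a single vertex if nothing remains. The resulting independent set has size at least
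$$\max(1,\,i-1-p)\ge(i-p)/2\ge\xi q,$$
which contradicts [1]. □

## 7 Conclusion

An optimal metric $k$-median solution supports much better sub-optimality approximations than the original bounds suggest. One swap has worst-case ratio 2 for opening and 3 for closing. One scan of a larger neighborhood gives ratio $1+\varepsilon$ for every opening and all but $O(1/\varepsilon)$ closings. Under the stated complexity assumptions, the exponent of its running time and the number of exceptions are optimal up to constant factors. The scan is far slower than a single swap, and we leave open whether an opening can be approximated below $1+2/e$ in time nearly linear in $|F||S|$.

## References

1. N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5(1):60–75, 1995.
2. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.
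3. P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.
4. R. Bent, I. Katriel, and P. Van Hentenryck. Sub-optimality approximations. In *CP*, 2005.
5. D. Bilò. New algorithms for Steiner tree reoptimization. In *ICALP*, 2018. arXiv:1804.10791.
6. R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, and L. Vogl. A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.
7. M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric k-median problem. In *COCOON*, 2005.
8. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. In *STOC*, 2025.
9. V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *FOCS*, 2017.
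10. W. Cook, A. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.
11. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.
12. H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent k-clustering for general metrics. In *SODA*, 2021.
13. A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
14. K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *STOC*, 2002.
15. S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM Journal on Computing*, 45(2), 2016.
16. P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *SODA*, 2020. arXiv:1910.11850.
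17. OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.
18. OpenAI. Single-exponential recovery and bounded-price strictness for metric k-median. Preprint, github.com/openai/math, 2026.
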